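# THE MARGINAL VALUE OF INFORMATION IN THE OPTIMAL EVOLUTION OF STOCHASTIC SYSTEMS: A SUPERMARTINGALE THEOREM AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the marginal value of information about the future along an optimal policy of a dynamic stochastic optimization problem. Information is supplied by finite signals and measured by a convex divergence. Time may be discrete or continuous and the horizon infinite. Apart from integrability, we assume only that policies can be switched on observed events. We show that the marginal value of the first unit of information is *almost surely* nonincreasing in time, and that the entire marginal value curve is a supermartingale in the increasing convex order. For Shannon information we prove a converse. On any filtration, after adjoining an unobserved uniform variable, every such supermartingale whose total value is dominated by a closed martingale comes from a decision problem. Under curvature and Gaussian noise assumptions we bound the initial marginal value in terms of the nonanticipativity multiplier. For finite horizon linear-quadratic-Gaussian problems we determine the whole curve from that multiplier.

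## CONTENTS

1. Introduction
2. The recourse problem with an information budget
3. Characterization of the net value of information
4. The marginal value of information supermartingales
5. The converse theorem
6. The nonanticipativity multiplier
7. Possible extensions

## 1. INTRODUCTION

Information about the future should be worth more, at the margin, the earlier it arrives. Dempster (1981, Theorem 4.2) expressed this principle by saying that the marginal expected value of perfect information (EVPI) is a nonanticipative supermartingale. This paper proves a stronger form of the principle for a much wider class of problems, and then shows that it describes completely how the value of Shannon information can evolve when the EVPI is integrable.

Let $(\Xi,\Sigma,\mu)$ be a probability space and $T\subset[0,\infty)$ a set of dates with first element $t_0$. Let $(\Sigma_t)$ be a filtration, $\Sigma_t$ describing what is known when the decision $x_t$ is taken, and write $E_t=E\{\cdot\mid\Sigma_t\}$. We consider the *recourse problem*

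$$\text{(RP)}\qquad \sup_{x\in\mathcal N}\ E\,F(x),$$

where $\mathcal N$ is a set of adapted policies and $F(x)$ is the random total payoff of $x$. Examples include multistage stochastic programmes, with or without integer variables, optimal stopping, and the control of equations driven by semimartingales.

Rockafellar and Wets (1976) attached a multiplier process $\rho$ to the constraints $x_t=E_tx_t$. For its existence in the convex case see Pennanen and Perkkiö (2018). For related duality in continuous time see Davis and Burstein (1992) and Bank and de Feo (2026). Dempster (1981), working with differentiable problems in discrete time, took $\rho$ itself as the marginal EVPI.

That choice cannot be kept. Higle and Sen (2006) showed for convex programmes that nonanticipative optimal multipliers exist only when the EVPI is zero. For instance, let a fair sign $\xi$ be observed between two decisions, and let

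$$(1.1)\qquad F(x)=\xi x_1-\tfrac c2x_1^2-\tfrac12x_2^2,\qquad c>0 .$$

The derivative of the optimal value with respect to the nonanticipativity constraints is, up to sign, $\rho=(\xi,0)$. It is not nonanticipative and violates the supermartingale inequality. Moreover the EVPI is $1/(2c)$, although neither $\rho$ nor the optimal policy depends on $c$.

The closest later result known to us is that of Dempster (2004), for multistage programmes. It states that two scalar processes are nonnegative supermartingales: the EVPI, and a marginal EVPI defined through the supremum norm of a conditional expectation of its generalized derivative.

We take the derivative with respect to the *quantity of information* supplied, rather than the size of a perturbation of the decisions. For static problems this way of valuing information goes back to Stratonovich (1965); see also De Lara and Gossner (2020) and Whitmeyer (2024). It gives at each date a curve $m_t(r)$, the marginal value of the $r$-th unit, and an initial marginal value $\kappa_t$ (§§2 and 3). Our results are as follows.

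* **Theorem 4.2.** Under the switching condition of §2, $\kappa_s\le\kappa_t$ almost surely for $t<s$. Also $\int_0^\infty\varphi(m_t(r))\,dr$, with a boundary term which vanishes when $\kappa_t<\infty$, is a supermartingale for *every* nondecreasing convex $\varphi$ with $\varphi(0)=0$. The EVPI supermartingale is the case $\varphi(m)=m$. No convexity, differentiability or constraint qualification is needed, and continuous time is included.
* **Theorem 5.3.** For Shannon information and integrable EVPI, these inequalities and a domination condition characterize the families of curves that occur.
* **Theorems 6.1 and 6.2.** For Shannon information, $\kappa_t$ is bounded below by the covariance of $\rho$ when curvature is bounded. It is bounded above by the squared Lipschitz constant of $\rho$ for strongly concave problems with Gaussian noise. The bounds coincide in the finite horizon linear-quadratic-Gaussian case, where a convex programme gives the whole curve.

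## 2. THE RECOURSE PROBLEM WITH AN INFORMATION BUDGET

Each payoff $F(x)$ takes values in $[-\infty,\infty)$ and has integrable positive part. We fix an optimal policy $x^0$ and assume $F(x^0)$ integrable. Let $\mathcal N_t$ be the set of policies that agree with $x^0$ before $t$ (for predictable controls in continuous time, up to and including $t$). The set of *gains* still available at $t$ is

$$\mathcal X_t:=\{F(x)-F(x^0):x\in\mathcal N_t\}.$$

Thus $0\in\mathcal X_s\subset\mathcal X_t$ for $t<s$. Our one structural assumption, in force throughout, is the *switching condition*

$$(2.1)\qquad X,Y\in\mathcal X_t,\ B\in\Sigma_t\ \Longrightarrow\ 1_BX+1_{B^c}Y\in\mathcal X_t .$$

We use the convention $0\cdot(\pm\infty)=0$. Condition (2.1) says that the choice between two continuations may depend on what has been observed. For a controlled stochastic differential equation with unique strong solutions, and predictable controls closed under such switches, it follows from the local character of the stochastic integral. By (2.1) and optimality, $E_tX\le0$ for all $X\in\mathcal X_t$.

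The *EVPI process* is

$$\sigma_t:=E_t\{\operatorname{ess\,sup}\mathcal X_t\}.$$

This is the usual wait-and-see gap whenever the scenariowise supremum of the payoff is also the supremum over some countable subset of $\mathcal N_t$.

A *plan* at $t$ is a finite family $\pi=(p_i,X_i)_{i=1}^k$, with $k$ arbitrary. Here $X_i\in\mathcal X_t$, and the $p_i\ge0$ are $\Sigma$-measurable with sum $1$. An informant who knows the scenario sends message $i$ with probability $p_i$. The decision maker then follows the policy with gain $X_i$, continuing to observe the system. Only payoffs of adapted policies enter, so no anticipating stochastic integral is required. The need for such integrals was the obstacle to continuous time identified by Dempster (1981, §5).

Fix a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(1)=0$. With $q_i:=E_tp_i$, the *gain* and the *information* of $\pi$ are

$$(2.2)\qquad \Gamma_t(\pi):=E_t\sum_ip_iX_i,\qquad I_t(\pi):=E_t\sum_iq_i\,\psi(p_i/q_i).$$

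Terms with $q_i=0$, for which $p_i=0$ a.s., are omitted. Since $p_i/q_i\le1/q_i$, the information is finite a.s. The *Shannon case* is $\psi(u)=u\log u-u+1$. There $I_t$ is the mutual information of message and scenario, given $\Sigma_t$.

Two operations on plans will be used. By (2.1), two plans can be *switched* on an event of $\Sigma_t$, after padding with messages of probability zero, and $(\Gamma_t,I_t)$ switches with them. Two plans can also be *mixed*, by concatenating them with weights $\theta$ and $1-\theta$, and $(\Gamma_t,I_t)$ is affine under mixing. The *null plan* has one message and gain $0$.

Define the *perturbation function*

$$(2.3)\qquad V_t(r):=\operatorname{ess\,sup}\{\Gamma_t(\pi):I_t(\pi)\le r\ \text{a.s.}\},\qquad r>0 .$$

On the rationals it is a.s. nonnegative, nondecreasing and, by mixing, concave. It therefore has a version which in each scenario is either finite and concave on $(0,\infty)$ or identically $+\infty$. The *marginal value curve* and the *initial marginal value* are

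$$(2.4)\qquad m_t(r):=V_t'(r+),\qquad \kappa_t:=\lim_{r\downarrow0}\frac{V_t(r)}r=\sup_{r>0}\frac{V_t(r)}r ,$$

with $m_t:=0$ where $V_t\equiv\infty$. Both are $\Sigma_t$-measurable.

On $\{\kappa_t<\infty\}$ we have $V_t(0+)=0$ and $\kappa_t=m_t(0+)$. In the Shannon case $V_t(0+)=0$ also holds if $|X|\le Z$ for all gains and some integrable $Z$. Indeed, $E_tX_i\le0$ and Pinsker's inequality give, for every $M>0$,

$$\Gamma_t\le E_t\Big\{Z\sum_i|p_i-q_i|\Big\}\le M\sqrt{2I_t}+2E_t\{Z1_{Z>M}\}.$$

## 3. CHARACTERIZATION OF THE NET VALUE OF INFORMATION

If information costs $\lambda\ge0$ per unit, the opportunity to buy it at $t$ has *net value*

$$G_t(\lambda):=\operatorname*{ess\,sup}_\pi\{\Gamma_t(\pi)-\lambda I_t(\pi)\}\in[0,\infty].$$

**Proposition: 3.1.** *Almost surely,*

$$(3.1)\qquad G_t(\lambda)=\sup_{r>0}\{V_t(r)-\lambda r\}=V_t(0+)+\int_0^\infty(m_t(r)-\lambda)^+dr .$$

*Moreover $\{G_t(\lambda)=0\}=\{\kappa_t\le\lambda\}$ and $G_t(0)=\sigma_t$.*

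■ Clearly $V_t(r)-\lambda r\le G_t(\lambda)$. Given $\pi$ and a rational $r>0$, switch to the null plan on $\{I_t(\pi)>r\}$. This shows that $\Gamma_t(\pi)\le V_t(r)$ on $\{I_t(\pi)\le r\}$. Letting $r$ decrease to $I_t(\pi)$ in each scenario proves the first equality. The second holds because $m_t$ is nonincreasing, and the statement about $\kappa_t$ follows from (2.4).

The inequality $G_t(0)\le\sigma_t$ is immediate. Choose $X_1=0,X_2,\dots$ in $\mathcal X_t$ with supremum $\operatorname{ess\,sup}\mathcal X_t$. The plan which reports the first maximizer among $X_1,\dots,X_k$ has gain $E_t\max_{i\le k}X_i$, and this increases to $\sigma_t$. ■

We use the version of $G_t$ given by (3.1). Since $V_t(r)=\inf_{\lambda\ge0}\{G_t(\lambda)+\lambda r\}$, the function $G_t$ determines $V_t$, $m_t$ and $\kappa_t$.

The next proposition is the conditional form of facts familiar from rate-distortion theory and rational inattention (Berger, 1971; Caplin, Dean and Leahy, 2019).

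**Proposition: 3.2.** *In the Shannon case, for $\lambda>0$,*

$$(3.2)\qquad G_t(\lambda)=\operatorname{ess\,sup}\ \lambda E_t\log\sum_iw_ie^{X_i/\lambda},$$

*over finite $\Sigma_t$-measurable probability vectors $w$ and $X_i\in\mathcal X_t$. For $B\in\Sigma_t$,*

$$(3.3)\qquad \kappa_t\le\lambda\ \text{ on }B\iff E_te^{X/\lambda}\le1\ \text{ on }B\ \text{ for all }X\in\mathcal X_t .$$

■ Gibbs' inequality states that

$$\sum_ip_iX_i-\lambda\sum_ip_i\log(p_i/w_i)\le\lambda\log\sum_iw_ie^{X_i/\lambda}.$$

Equality holds for $p_i$ proportional to $w_ie^{X_i/\lambda}$; take $p=w$ if all these numbers vanish. The choice $w=q$ gives "$\le$" in (3.2). The equality case gives "$\ge$", because

$$E_t\sum_ip_i\log(p_i/w_i)=I_t(\pi)+\sum_iq_i\log(q_i/w_i)\ge I_t(\pi).$$

The right side of (3.3) implies $G_t(\lambda)=0$ on $B$, by (3.2) and Jensen's inequality. Conversely, if $G_t(\lambda)=0$ on $B$, then (3.2) applied to the gains $X$ and $0$ gives

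$$E_t\,\varepsilon^{-1}\log\big(1+\varepsilon(e^{X/\lambda}-1)\big)\le0\quad\text{on }B .$$

For $\varepsilon\le\frac12$ the integrand is at least $-2\log2$, and it increases to $e^{X/\lambda}-1$ as $\varepsilon\downarrow0$. Apply monotone convergence. ■

## 4. THE MARGINAL VALUE OF INFORMATION SUPERMARTINGALES

A message designed for date $s$ cannot simply be sent at an earlier date $t$. It may reveal events between $t$ and $s$, which are free at $s$ but must be paid for at $t$. The remedy is to recode it so that it is independent of $\Sigma_s$. This is a finite variant of the functional representation lemma of information theory (El Gamal and Kim, 2011).

**Lemma: 4.1.** *Let $t<s$ and let $\pi$ be a plan at $s$ with $\Gamma_s(\pi)\ge0$. Then there are plans $\pi_n$ at $t$ such that*

$$I_t(\pi_n)\le E_tI_s(\pi),\qquad \Gamma_t(\pi_n)\to E_t\Gamma_s(\pi)\ \text{ in }L_1 .$$

■ For $1\le i\le k$ put $q_i=E_sp_i$, $n_i=\lfloor nq_i\rfloor$ and $\theta_i=n_i/(nq_i)$, with $\theta_i=0$ if $q_i=0$. Collect the remainders in an extra message:

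$$n_0=n-\sum_{i\ge1}n_i,\qquad p_0=\sum_{i\ge1}(1-\theta_i)p_i,\qquad q_0=E_sp_0=\frac{n_0}n,\qquad X_0=0 .$$

Let $\iota:\{1,\dots,n\}\to\{0,\dots,k\}$ be the nondecreasing map which takes the value $i$ exactly $n_i$ times. It is $\Sigma_s$-measurable. Define $\pi_n$ by

$$p'_j=\frac{p_{\iota(j)}}{n\,q_{\iota(j)}},\qquad X'_j=X_{\iota(j)},\qquad j=1,\dots,n .$$

The $p'_j$ sum to $1$, and $X'_j\in\mathcal X_s\subset\mathcal X_t$ by (2.1). Also $E_sp'_j=1/n$, so $E_tp'_j=1/n$. Convexity of $\psi$ now yields

$$I_t(\pi_n)=E_t\Big\{\sum_{i\ge1}\theta_iq_i\psi(p_i/q_i)+q_0\psi(p_0/q_0)\Big\}\le E_t\sum_{i\ge1}q_i\psi(p_i/q_i)=E_tI_s(\pi).$$

Finally $\Gamma_t(\pi_n)=E_t\sum_{i\ge1}\theta_ip_iX_i$. Each $p_iX_i$ is integrable, because the positive parts are integrable and $\Gamma_s(\pi)\ge0$. Since $0\le\theta_i\le1$ and $\theta_i\to1$ on $\{q_i>0\}$, dominated convergence applies. ■

In the following theorem supermartingales may take values in $[0,\infty]$.

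**Theorem: 4.2.** *Under the assumptions of §2, for every $\psi$, the following hold.*

*(a) For each $\lambda\ge0$ the process $G_t(\lambda)$ is a supermartingale. More generally, for each nondecreasing convex $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, so is*

$$(4.1)\qquad M^\varphi_t:=\varphi'(\infty)\,V_t(0+)+\int_0^\infty\varphi(m_t(r))\,dr .$$

*(b) The initial marginal value is nonanticipative, and*

$$(4.2)\qquad \kappa_s\le\kappa_t\quad\text{a.s.}\qquad\text{for }t<s .$$

*(c) The EVPI is the supermartingale*

$$(4.3)\qquad \sigma_t=V_t(0+)+\int_0^\infty m_t(r)\,dr .$$

■ Let $t<s$. By switching, the variables $\Gamma_s(\pi)-\lambda I_s(\pi)$ form an upward directed family containing $0$. Hence there are plans $\pi^l$ with

$$0\le\Gamma_s(\pi^l)-\lambda I_s(\pi^l)\uparrow G_s(\lambda).$$

Both $\Gamma_s(\pi^l)$ and $\lambda I_s(\pi^l)$ are then integrable. Lemma 4.1 gives

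$$G_t(\lambda)\ge E_t\{\Gamma_s(\pi^l)-\lambda I_s(\pi^l)\},$$

and monotone convergence gives $G_t(\lambda)\ge E_tG_s(\lambda)$.

Next write $\varphi(m)=\int(m-\lambda)^+\nu(d\lambda)$, where $\nu[0,\lambda]=\varphi'(\lambda+)$. By (3.1), $M_t^\varphi=\int G_t\,d\nu$. Tonelli's theorem completes the proof of (a).

For rational $\lambda>0$, the event $\{\kappa_t\le\lambda\}=\{G_t(\lambda)=0\}$ lies in $\Sigma_t$. On it $E_tG_s(\lambda)=0$. Hence $G_s(\lambda)=0$ and $\kappa_s\le\lambda$ a.s. on this event, which proves (b). Part (c) is (3.1) with $\lambda=0$. ■

Thus a bound $\kappa_t\le\varepsilon$, checked at one date, guarantees that $r$ units of information will be worth at most $\varepsilon r$ at any later date, almost surely.

Dempster (1981, §5) conjectured that in continuous time the EVPI could be recovered by integrating the marginal EVPI over time. Formula (4.3) integrates over the quantity of information instead. Example (1.1) shows that, at least in discrete time, the multiplier and the optimal policy alone do not determine the EVPI.

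## 5. THE CONVERSE THEOREM

In this section and the next, information is that of Shannon. Let $\mathcal C$ be the cone of continuous, convex, nonincreasing functions $[0,\infty)\to[0,\infty)$. Call a family $(H_t)$ of $\Sigma_t$-measurable random elements of $\mathcal C$ *admissible* if

$$(5.1)\qquad H_t(\lambda)\ge E_tH_s(\lambda)\quad(t<s,\ \lambda\ge0),\qquad H_t(0)\le E_tZ\quad(t\in T),$$

for some integrable $Z\ge0$. If $E\sigma_{t_0}<\infty$, then $(G_t)$ is admissible, by (3.1) and Theorem 4.2 with $Z=\operatorname{ess\,sup}\mathcal X_{t_0}$. We shall show that every admissible family arises in this way.

The main step is to write $H_t=E_tK_t$, with $K_t(\lambda)$ nonincreasing in $t$ and convex in $\lambda$. Applying the Doob decomposition separately for each $\lambda$ would in general destroy convexity. We use instead a randomized form of the chord construction of Chacon and Walsh (1976).

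Let $\mathcal C_n$ denote the nonnegative continuous convex functions on $[0,n]$ which vanish at $n$. They are nonincreasing.

**Lemma: 5.1.** *Let $f$ be a random element of $\mathcal C_n$ with $Ef(0)<\infty$, and let $g=E\{f\mid\mathcal G\}$ for a σ-field $\mathcal G\subset\Sigma$. Let $\tilde g\ge g$ be a $\mathcal G$-measurable element of $\mathcal C_n$, piecewise affine on a fixed finite grid, with $E\tilde g(0)<\infty$. Then there is a random $\tilde f\ge f$ in $\mathcal C_n$ such that*

$$E\{\tilde f\mid\mathcal G\}=\tilde g,\qquad \tilde f(0)-f(0)=\tilde g(0)-g(0).$$

■ Take a version of $g$ in $\mathcal C_n$. Approximation by simple functions and domination by $f(0)$ show that $E\{f(a)\mid\mathcal G\}=g(a)$ for every $\mathcal G$-measurable $a\in[0,n]$.

The function $\tilde g$ is the maximum of finitely many $\mathcal G$-measurable affine functions $\ell$, each with $\ell(n)\le0$ and $\ell(0)\le\tilde g(0)$. It suffices to pass from $g$ to $g\vee\ell$ for one such $\ell$, and then to repeat the step.

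In scenarios where $\ell\le g$, leave $f$ unchanged. Otherwise $\{\ell>g\}$ is an interval with $\mathcal G$-measurable endpoints $a<b$. We have $\ell(b)=g(b)$, and $c:=\ell(a)-g(a)\ge0$ vanishes unless $a=0$. Replace $f$ on $[a,b]$ by the affine function with values $f(a)+c$ at $a$ and $f(b)$ at $b$.

The result lies in $\mathcal C_n$ and dominates $f$. Its conditional expectation is $\ell$ on $[a,b]$ and $g$ elsewhere. Its value at $0$ has risen by $c=(g\vee\ell)(0)-g(0)$. ■

To pass to arbitrary sets of dates we use weak compactness, as in Rao's (1969) proof of the Doob–Meyer theorem.

**Proposition: 5.2.** *If $(H_t)$ is admissible, there are $\Sigma$-measurable, nonnegative, convex, nonincreasing random functions $K_t$ on $(0,\infty)$ such that*

$$(5.2)\qquad K_s\le K_t\ \text{ a.s. for }t<s,\qquad E_tK_t(\lambda)=H_t(\lambda),\qquad EK_{t_0}(0+)<\infty .$$

■ Let $\alpha$ consist of an integer $n\ge1$ and a finite set of dates $t_1<\dots<t_k$. Let $H^n_t$ be the piecewise affine interpolation of $(1-\lambda/n)H_t(\lambda)$ on $2^{-n}\mathbb Z\cap[0,n]$. A product of nonnegative nonincreasing convex functions is convex, so $H_t^n\in\mathcal C_n$. Each $H^n_t(\lambda)$ is a supermartingale.

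Set $K^\alpha_{t_k}=H^n_{t_k}$. Working backwards, obtain $K^\alpha_{t_i}$ from $f=K^\alpha_{t_{i+1}}$ by Lemma 5.1, with $\mathcal G=\Sigma_{t_i}$ and $\tilde g=H^n_{t_i}$. The lemma applies since $g=E_{t_i}H^n_{t_{i+1}}\le H^n_{t_i}$. Then $K^\alpha$ is nonincreasing in time, $E_{t_i}K^\alpha_{t_i}=H^n_{t_i}$, and

$$K^\alpha_{t_i}(0)=c_i+\dots+c_k,$$

where each $c_j\ge0$ is $\Sigma_{t_j}$-measurable.

All values of $K^\alpha$ are bounded by $W:=c_1+\dots+c_k$. For $M>0$ let $B_i\in\Sigma_{t_i}$ be the event that the partial sums of the $c_j$ first exceed $M$ at index $i$. Then

$$E(W-M)^+\le\sum_iE\{1_{B_i}K^\alpha_{t_i}(0)\}=\sum_iE\{1_{B_i}H_{t_i}(0)\}\le E\{Z1_{W>M}\}.$$

Also $\mu(W>M)\le EZ/M$. Hence the variables $K^\alpha_t(\lambda)$, set to $0$ where not yet defined, form a uniformly integrable family.

Direct the indices $\alpha$ by size of $n$ and inclusion of the sets of dates. By the Dunford–Pettis and Tychonoff theorems there is a subnet along which $K^\alpha_t(\lambda)$ converges weakly in $L_1$, for all $t\in T$ and all dyadic $\lambda>0$. Call the limit $K_t(\lambda)$.

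Weak limits preserve almost sure linear inequalities and commute with $E_t$. So on the dyadics $K$ has the required sign, monotonicity, convexity and conditional expectations. Extend each $K_t$ to $(0,\infty)$ by continuity. Monotone convergence gives the identity in (5.2) for all $\lambda>0$, and also $EK_{t_0}(0+)=EH_{t_0}(0)<\infty$. ■

Now enlarge the probability space by a variable $U$, uniform on the circle $\mathbb R/\mathbb Z$ and independent of $\Sigma$. The filtration is unchanged. Thus payoffs and messages may depend on $U$, but the decision maker does not observe it. In the proof below, $\Sigma$ still denotes the original σ-field.

**Theorem: 5.3.** *In the Shannon case, an adapted family $(H_t)$ in $\mathcal C$ is admissible if, and only if, it is the net value family $(G_t)$ of a problem on the enlarged space which satisfies the assumptions of §2 and has $E\sigma_{t_0}<\infty$. The problem can be chosen with all payoffs integrable.*

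■ Such net value families were shown above to be admissible; replace $Z$ by $E\{Z\mid\Sigma\}$. Conversely, let $(H_t)$ be admissible and take $K$ from Proposition 5.2.

*The problem.* A *bet* has a label $(\zeta,\delta,u)$ with $\zeta,\delta>0$ and $u\in\mathbb R/\mathbb Z$. If it is placed at date $s$, put

$$R=-K_s'(\zeta+)\ge0,\qquad Y=K_s(\zeta)+\zeta R .$$

By convexity $0\le Y\le K_s(0+)$, and

$$(5.3)\qquad Y-\lambda R\le K_s(\lambda)\quad\text{for all }\lambda>0,\ \text{ with equality at }\lambda=\zeta .$$

The bet pays $X=Y$ if $U$ lies in the arc $[u,u+e^{-R-\delta})$. Otherwise it pays $X=-C_\delta Y$, where

$$C_\delta=-\frac2\delta\log(1-e^{-\delta/2})>0 .$$

A policy places at most one bet, at a stopping time and with a label known at that time. The time and the label each take finitely many values. The policy $x^0$ never bets and has payoff $0$, so $\mathcal N_t$ consists of the policies which do not bet before $t$. Condition (2.1) holds. All payoffs are integrable and at most $K_{t_0}(0+)$, so $E\sigma_{t_0}<\infty$.

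*Optimality of $x^0$ and the upper bound.* For a single bet let $\Phi(\beta)=E\{e^{\beta X}\mid\Sigma\}$. We claim that

$$(5.4)\qquad \Phi(\beta)\le\max(1,e^{\beta Y-R}),\qquad\beta\ge0 .$$

This is clear if $Y=0$. Otherwise let $\beta_0=\delta/(2Y)$. For $\beta\ge\beta_0$,

$$\Phi(\beta)\le e^{-\delta}e^{\beta Y-R}+e^{-\beta C_\delta Y}\le e^{-\delta}e^{\beta Y-R}+1-e^{-\delta/2}.$$

This gives (5.4) for $\beta\ge\beta_0$, and also $\Phi(\beta_0)\le1$. Since $\Phi$ is convex and $\Phi(0)=1$, we get $\Phi\le1$ on $[0,\beta_0]$. This proves the claim. It also shows that $E\{X\mid\Sigma\}=\Phi'(0)\le0$, so $x^0$ is optimal.

By (5.2)–(5.4) and $K_t\ge0$, every $X\in\mathcal X_t$ satisfies

$$E\{e^{X/\lambda}\mid\Sigma\}\le e^{K_t(\lambda)/\lambda}.$$

Jensen's inequality, applied conditionally on $\Sigma$ in (3.2), gives $G_t(\lambda)\le E_tK_t(\lambda)=H_t(\lambda)$.

*The lower bound.* In (3.2) give equal weights to the $n$ bets $(\lambda,\delta,j/n)$, $1\le j\le n$, all placed at $t$. As $n\to\infty$, the proportion of winning bets tends to $e^{-R-\delta}$. The variables $\lambda\log\big(n^{-1}\sum_je^{X_j/\lambda}\big)$ are bounded below by the integrable variable $-C_\delta Y$. Fatou's lemma and (5.3) give

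$$G_t(\lambda)\ge E_t\{Y-\lambda R\}-\lambda\delta=H_t(\lambda)-\lambda\delta .$$

Let $\delta\downarrow0$. Then $G_t=H_t$ a.s. at all rational $\lambda>0$, and by continuity on all of $[0,\infty)$. ■

**Corollary: 5.4.** *In the Shannon case:*

*(a) Every adapted, integrable, nonnegative, nonincreasing process is the process $\kappa$ of some problem.*

*(b) Every nonnegative supermartingale dominated by a closed martingale is the process $\sigma$ of some problem.*

*(c) For each fixed $r>0$ there is a problem in which $m_t(r)$ is not a supermartingale.*

■ Call the given process $S$. For (a) take $H_t(\lambda)=(S_t-\lambda)^+$, and for (b) take $H_t(\lambda)=S_t(1-\lambda)^+$. For (c) take two dates, with $H_1(\lambda)=r(2-\lambda)^+$ and $H_2(\lambda)=2r(1-\lambda)^+$. Then $H_1\ge H_2$, but $m_1(r)=0$ and $m_2(r)=1$. ■

## 6. THE NONANTICIPATIVITY MULTIPLIER

We now relate $\kappa$ to the multiplier. Let $T$ be $\{1,2,\dots\}$ or $[0,\infty)$, or an initial segment of either, and let decisions lie in a Euclidean space. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L_2(T)$, under counting or Lebesgue measure.

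Let $\rho$ be a measurable process, in general not adapted, with

$$(6.1)\qquad E|\rho|^2<\infty,\qquad E_s\rho_s=0\ \text{ for a.e. }s .$$

At an interior optimum of a differentiable problem the natural choice is the gradient of $F$ at $x^0$. The second part of (6.1) is then the first order condition, and $\rho$ is, up to sign, the nonanticipativity multiplier. Put $\rho^{[t]}=\rho1_{[t,\infty)}$ and

$$\|\operatorname{Cov}_t\rho^{[t]}\|:=\operatorname{ess\,sup}\{E_t\langle\rho^{[t]},h\rangle^2:h\text{ deterministic},\ |h|=1\}.$$

We say that the noise is *Gaussian* if $\Sigma$ is generated by one of the following processes $\xi$:

* a sequence of independent standard normal vectors, with $\Sigma_t$ generated by the $\xi_s$, $s<t$;
* a Brownian motion, with its natural filtration.

The norm $\|\xi-\xi'\|$ is the $\ell_2$ norm in the first case and the Cameron–Martin norm in the second.

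We need the following known coupling. Let $Q$ be a probability with bounded density and relative entropy $D$ with respect to $\mu$. Then there is a nonanticipative function $\xi'$ of $\xi$ which under $Q$ has the original law of the noise, has its innovations from $s$ onward independent of $\Sigma_s$ for every $s$, and satisfies

$$(6.2)\qquad E_Q\|\xi-\xi'\|^2\le2D .$$

In discrete time this is the coordinatewise quantile coupling of Talagrand (1996). In continuous time $\xi'$ is $\xi$ minus its drift under $Q$ (Föllmer, 1985).

**Theorem: 6.1.** *In the Shannon case, let $\rho$ satisfy (6.1), let $a,b>0$, and fix $t$.*

*(a) Suppose that for each bounded deterministic $h$ with bounded support in $[t,\infty)$, and all small $\varepsilon>0$, the policy $x^0+\varepsilon h$ lies in $\mathcal N_t$ and has gain at least $\varepsilon\langle\rho,h\rangle-\frac b2\varepsilon^2|h|^2$. Then*

$$\kappa_t\ge\|\operatorname{Cov}_t\rho^{[t]}\|/b .$$

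*(b) Let the noise be Gaussian. Suppose that for each $x\in\mathcal N_t$ the difference $h=x-x^0$ is progressively measurable, $|h|<\infty$ a.s., and the gain is at most $\langle\rho,h\rangle-\frac a2|h|^2$. Suppose also that $\rho$ is a Borel function of $\xi$ and that, for a constant $\Lambda_t$,*

$$|\rho^{[t]}(\xi)-\rho^{[t]}(\xi')|\le\Lambda_t\|\xi-\xi'\|$$

*whenever $\xi$ and $\xi'$ agree before $t$. Then*

$$\kappa_t\le\Lambda_t^2/a .$$

■ (a) Fix a rational $\lambda>0$ and put $Y=(\varepsilon\langle\rho,h\rangle-\frac b2\varepsilon^2|h|^2)/\lambda$. On $\{\kappa_t\le\lambda\}$, (3.3) gives $E_te^Y\le1$. By (6.1), $E_t\langle\rho,h\rangle=0$. Hence on this event

$$E_t\{e^Y-1-Y\}\le b\varepsilon^2|h|^2/(2\lambda).$$

Divide by $\varepsilon^2$ and apply Fatou's lemma to obtain $E_t\langle\rho,h\rangle^2\le b\lambda|h|^2$. The permitted $h$ are dense among the square integrable functions supported in $[t,\infty)$, so (a) follows.

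(b) Fix $\lambda>\Lambda_t^2/a$ and a policy in $\mathcal N_t$ with gain $X$. By (3.3) we must show $E_te^{X/\lambda}\le1$. Freezing the noise before $t$ and using Fubini's theorem, we may assume that $t$ is the first date.

Let $B_n=\{-n\le X\le n,\ |h|\le n\}$ and $z_n=E\{e^{X/\lambda}1_{B_n}\}$. If $z_n>0$, let $Q$ have density $z_n^{-1}e^{X/\lambda}1_{B_n}$, so that

$$\lambda\log z_n=E_QX-\lambda D .$$

Take $\xi'$ as in (6.2). The conditional expectation $E_Q\{\rho_s(\xi')\mid\Sigma_s\}$ is obtained by integrating out the innovations of $\xi'$ from $s$ onward. By (6.1) it vanishes for a.e. $s$. Since $h$ is adapted and $|h|\le n$ under $Q$, it follows that $E_Q\langle\rho(\xi'),h\rangle=0$. With $y^2=E_Q|h|^2$ we obtain

$$E_QX\le E_Q\langle\rho(\xi)-\rho(\xi'),h\rangle-\tfrac a2y^2\le\Lambda_t\sqrt{2D}\,y-\tfrac a2y^2\le\Lambda_t^2D/a .$$

Hence $z_n\le1$. Let $n\to\infty$. ■

Finally consider the *linear-quadratic-Gaussian* problem. There are finitely many dates, the noise is Gaussian, all square integrable adapted policies are allowed, and

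$$F(x)=\langle c+B\xi,x\rangle-\tfrac12\langle x,Cx\rangle ,$$

with deterministic coefficients and $C$ positive definite. Write $C=R^\top R$ with $R$ lower triangular. The substitution $x\mapsto Rx$ preserves adaptedness and agreement before any date, so we may take $C$ to be the identity. Then $x^0_s=E_s(c+B\xi)_s$. The gain of $x^0+h$ is $\langle\rho,h\rangle-\frac12|h|^2$, where $\rho=c+B\xi-x^0$.

List the scalar noises unobserved at $t$ as $w_1,\dots,w_N$, in order of observation. Index the scalar decisions from $t$ onward by $j$, and suppose decision $j$ sees $w_1,\dots,w_{k(j)}$. Then $\rho^{[t]}=A_tw$ for a deterministic matrix $A_t$. Let $\mathcal P$ set to zero the entries $(j,i)$ of a matrix for which $i\le k(j)$. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

**Theorem: 6.2.** *For this problem, in the Shannon case, $\kappa_t=\|A_t\|^2$ and $\sigma_t=\frac12\|A_t\|_F^2$. For every $r>0$,*

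$$(6.3)\qquad V_t(r)=\tfrac12\|A_t\|_F^2-\tfrac12\min_L\|\mathcal P(A_tL)\|_F^2 ,$$

*where $L$ ranges over the compact convex set of lower triangular matrices with positive diagonal, $\|L\|\le1$ and $\sum_i\log L_{ii}\ge-r$.*

■ Theorem 6.1 with $a=b=1$ gives $\kappa_t$. The formula for $\sigma_t$ follows from (6.3) and (4.3) on letting $r\to\infty$.

To prove (6.3), freeze the noise before $t$. Let $S$ be the message of a plan with information at most $r$, and let $\mathcal G_i$ be generated by $S,w_1,\dots,w_i$. Decision $j$ is $\mathcal G_{k(j)}$-measurable. Completing the square, the gain is at most

$$(6.4)\qquad \tfrac12\|A_t\|_F^2-\tfrac12\sum_jE\big(\rho_j-E\{\rho_j\mid\mathcal G_{k(j)}\}\big)^2 .$$

Let $d_i$ be the $L_2$ norm of $w_i-E\{w_i\mid\mathcal G_{i-1}\}$. The chain rule for mutual information, independence of the $w_i$, and the maximum entropy property of the normal law give

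$$r\ge I(S;w)=\sum_iI(w_i;S,w_1,\dots,w_{i-1})\ge-\sum_i\log d_i .$$

In particular $d_i>0$, and the variables $e_i=(w_i-E\{w_i\mid\mathcal G_{i-1}\})/d_i$ are orthonormal. The matrix $L_{li}=E\,w_le_i$ is lower triangular with diagonal entries $d_i$. Bessel's inequality gives $\|L\|\le1$, so $L$ is feasible.

For $i>k(j)$, $e_i$ is orthogonal to all square integrable $\mathcal G_{k(j)}$-measurable variables. Its inner product with the $j$-th residual in (6.4) is therefore $(A_tL)_{ji}$. By Bessel's inequality again, the sum in (6.4) is at least $\|\mathcal P(A_tL)\|_F^2$. This proves "$\le$" in (6.3).

Conversely, given a feasible $L$, realize $w=S+Le$ with independent $S\sim N(0,\mathrm{Id}-LL^\top)$ and $e\sim N(0,\mathrm{Id})$. Then $I(S;w)=-\log\det L\le r$, and $\mathcal G_i$ is generated by $S,e_1,\dots,e_i$. The rule $h_j=E\{\rho_j\mid\mathcal G_{k(j)}\}$ is linear in $S,w_1,\dots,w_{k(j)}$ and has expected gain $\frac12\|A_t\|_F^2-\frac12\|\mathcal P(A_tL)\|_F^2$.

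In this rule replace $S$ by finitely valued functions of $S$ which converge to it in $L_2$. The resulting plans have information at most $r$, and their gains converge to the value above. ■

Since past noise is observed free of charge, (6.3) is related to source coding with feed-forward (Venkataramanan and Pradhan, 2007). Tanaka, Mohajerin Esfahani and Mitter (2018) obtained a convex programme for a different linear-quadratic problem, in which the information charged for concerns present and past states.

## 7. POSSIBLE EXTENSIONS

Theorem 4.2 holds for every divergence, but our proof of the converse uses the logarithmic formula (3.2). We do not know which other divergences admit the same characterization.

The problems constructed in §5 are stopping problems with discontinuous payoffs. It remains to describe the families of curves produced by concave programmes with a prescribed number of decision variables.

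For computation, (3.3) reduces the test $\kappa_t\le\lambda$ to a control problem with exponential payoff over the original adapted policies. Whether this yields a useful criterion for pruning scenario trees, in the manner of Dempster (2004), is a question for numerical study.
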